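# Variance function estimation from duplicate measurements with an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance function of a mass spectrometer is estimated from control experiments in which each peptide is measured twice. Existing theory for such data assumes normal errors, and the known identification results for an unknown error law require a third measurement. We show that two suffice under broad conditions. The means are assumed to be bounded, the variance function to be continuous and positive, and the standardized errors to share one unknown law.

Among strictly decreasing variance functions, a pair of measurements identifies the distribution of the means, the variance function and the error law whenever the errors have moments of all orders. No finite number of moments is enough. Among symmetric error laws, a finite variance is enough, provided that the model is also regular at the lowest abundance. We further show that a pair with constant variance and errors having all exponential moments has only one representation as a mixture of i.i.d. pairs, even if every peptide may have its own error law. This fails for normal errors with any nonconstant variance function. Applications include a consistent maximum likelihood estimator for log-concave errors and a compact class of strictly decreasing variance functions, and a consistent test of the normal model with exponential variance function that uses pairs only.

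## 1. Introduction

A mass spectrometer quantifies thousands of peptides in one run, with errors whose size depends on the abundance. This dependence must be learned before a difference between two samples can be judged. Mandel et al. (2013) learn it from a control experiment in which one sample is labeled twice, so that every peptide yields two readings with a common unknown mean. They assume normal errors, a parametric variance function, and means drawn from an unknown distribution on a bounded interval, and they prove that maximum likelihood is consistent.

Their confidence intervals and $p$-values rest on the normal assumption. They point out that the available graphical check of it has no theoretical basis, that the formal check they envisage needs a third reading, and that the two channels may be dependent.

This paper addresses two questions raised by that work. The first is whether duplicates determine the variance function and the error law when neither has a known form. The second is whether duplicates can verify the error model itself.

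Variance functions with unknown means have been studied for immunoassays [Raab (1981)] and microarrays [Carroll and Wang (2008), Wang, Ma and Carroll (2009)]; see Nandy, Ling and Ignatiadis (2026) for their current use in testing. When the errors are independent of the mean, two replicates identify an unknown error law under mild conditions [Kotlarski (1967), Li and Vuong (1998), Gassiat, Le Corff and Lehéricy (2022)]. These proofs factor a characteristic function, and the factorization is lost when the variance depends on the mean.

For that case, Staudenmayer, Ruppert and Buonaccorsi (2008) assume normal errors, while Sarkar et al. (2014a) leave the error law unknown. Identification of the latter model has been obtained from the theorem of Hu and Schennach (2008), which needs three replicates and a completeness condition [Sarkar et al. (2014b), Section 4]. Pairs are known to identify finite mixtures of arbitrary laws when the components are jointly irreducible [Vandermeulen and Scott (2019), Ritchie, Vandermeulen and Scott (2020)], but that condition already fails for three translates of a normal law.

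Section 2 contains the main results: two identification theorems for pairs, counterexamples that delimit them, and a uniqueness theorem in which the competing model is unrestricted. Section 3 treats estimation and confidence intervals, and Section 4 gives a test of the normal assumption. Section 5 lists what remains open. Proofs are in the appendices.

## 2. Identification of the variance function

### 2.1. The model

The two readings of a peptide are

$$
Y_j=\mu+\sigma(\mu)\varepsilon_j,\qquad j=1,2,\qquad \sigma^2=h, \tag{1}
$$

where $\mu\sim G$ and $\varepsilon_1,\varepsilon_2\sim F$ are independent. We assume that (i) $G$ has compact support, (ii) $h$ is continuous and positive on that support, and (iii) $F$ has mean 0 and variance 1. All statements about $h$ refer to the support of $G$. Neither $G$ nor $F$ needs a density.

We call $(G,h,F)$ a *triple* and write $P$ for the law of $(Y_1,Y_2)$. A second triple is marked by tildes, $\varepsilon$ denotes a variable with law $F$, and $\bar Y=(Y_1+Y_2)/2$. The model used by Mandel et al. has $F=N(0,1)$ and $h(\mu)=\exp(\theta_1+\theta_2\mu)$, and their fitted variance function is strictly decreasing.

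### 2.2. Errors of arbitrary shape

Call $G$ *thick* if, for some $c,\kappa>0$, we have $G[\mu-r,\mu+r]\ge cr^\kappa$ for all $\mu$ in its support and $0<r<1$. Uniform, beta and finitely supported distributions are thick.

**Theorem 1.** *Two triples $(G,h,F)$ and $(\tilde G,\tilde h,\tilde F)$ that give the same $P$ are equal in each of the following cases.*

*(a) Each of $h$ and $\tilde h$ attains its maximum at a single point, $\varepsilon$ is unbounded, and*

$$
\liminf_{x\to\infty}\frac{\Pr(|\varepsilon|>2x)}{\Pr(|\varepsilon|>x)}=0. \tag{2}
$$

*(b) Both $h$ and $\tilde h$ are nonincreasing, and $Ee^{-s\varepsilon}<\infty$ for all $s>0$.*

*(c) Both $h$ and $\tilde h$ are Hölder continuous, $G$ and $\tilde G$ are thick, $\varepsilon$ is unbounded, and $E\exp(|\varepsilon|^p)<\infty$ for some $p>1$.*

*(d) $F$ is normal, and $h$ is constant or attains its maximum at a single point.*

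No tail condition is placed on $\tilde F$. Case (c) places no shape restriction on the variance functions, and case (d) places no restriction on the second triple.

If $\varepsilon$ is unbounded and (2) fails, then $\Pr(|\varepsilon|>x)$ is bounded below by a power of $x$ for large $x$, so some moment is infinite. Applying (a) to unbounded errors and (b) to bounded errors therefore gives the following.

**Corollary 1.** *If $h$ and $\tilde h$ are strictly decreasing and $F$ has moments of all orders, then two triples that give the same $P$ are equal.*

Changing signs gives the same results for increasing variance functions.

The proof is in Appendix A. An extreme first reading comes, with high probability, from a peptide near one particular abundance. Its second reading is then nearly a draw from $F$, up to location and scale. Once $F$ is known, an expansion in the direction of $\bar Y$ recovers $G$ and $h$, with no completeness assumption.

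The first step is a form of identification at infinity [Chamberlain (1986)]. Tail arguments have also been used for two-component mixtures [Jochmans, Henry and Salanié (2017)] and for the constant variance model [Luo (2026)].

### 2.3. Symmetric errors with arbitrary tails

Theorem 1 does not cover Student errors. For symmetric laws, a different argument removes the tail condition and also tolerates dependence between the channels.

Let $\mu_0$ be the smallest point of the support of $G$. Call $(G,h)$ *regular* if $h$ is strictly decreasing and, on some interval $[\mu_0,\mu_0+\eta]$,

- $h$ is infinitely differentiable, with $h'(\mu_0)<0$;
- $G$ has a density $(\mu-\mu_0)^{\gamma-1}g(\mu)$, where $\gamma>0$, $g$ is infinitely differentiable and $g(\mu_0)>0$.

The quantities $\mu_0,\eta,\gamma$ and $g$ are unknown, and $G$ is arbitrary outside the interval.

**Theorem 2.** *Suppose that $(G,h)$ and $(\tilde G,\tilde h)$ are regular and that $F$ and $\tilde F$ are symmetric. If the two triples give the same $P$, they are equal.*

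*The conclusions $G=\tilde G$ and $h=\tilde h$ remain true for dependent errors. It suffices that, in each model, $(\varepsilon_1,\varepsilon_2)$ is independent of $\mu$, has finite second moments, has the same law as $(-\varepsilon_1,-\varepsilon_2)$, and satisfies $E(\varepsilon_1-\varepsilon_2)^2=2$.*

With dependent errors, $2h(\mu)$ is the conditional variance of $Y_1-Y_2$, which is the quantity needed to compare two channels.

The proof is in Appendix B. Weighting the pairs by powers of $|Y_1-Y_2|$ produces two observable functions from which the error law cancels. These lead to a system of Volterra equations that determines $G$ and $h$ from the lowest abundance upward.

### 2.4. Counterexamples

Some condition beyond model (1) is necessary, even for exponential variance functions.

**Theorem 3.** *Let $G=\frac14\delta_{-1}+\frac34\delta_1$ and $\tilde G=\frac34\delta_0+\frac14\delta_2$. Suppose that $k\ge2$, $\lambda,\rho>0$ and*

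$$
(1+\lambda^k)(1+\rho^k)<4.
$$

*Then there are variance functions $h(\mu)\propto\lambda^{-\mu}$ and $\tilde h(\mu)\propto\rho^{\mu}$, and error laws $F,\tilde F$ with finite $k$th moments, such that the two triples give the same $P$. The error laws depend only on $(\lambda,\rho)$, and they have bounded support if $\lambda,\rho<1$.*

The construction is in Appendix C. Three choices are instructive.

1. Take $\lambda=2^{1/k}$ and $\rho=1/2$. Both variance functions are strictly decreasing, and their slopes $\theta_2$ differ by a factor of $k$. Thus no finite number of moments suffices in Corollary 1.
2. Take $\lambda=1$ and $\rho=1/2$. All moments are finite, yet a constant variance function cannot be distinguished from a decreasing one. Thus strictness is needed in Corollary 1, and moments of all orders cannot replace the exponential moments in Theorem 1(b) or (c).
3. Take $\lambda=\rho=1/2$. The errors are bounded, $h$ increases and $\tilde h$ decreases. Thus unboundedness is needed in Theorem 1(a) and (c).

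### 2.5. Peptide-specific error laws

Model (1) gives all peptides the same error shape. Suppose now only that each peptide has some law $\nu$, drawn from a distribution $\Pi$ on the laws on $\mathbb R$, and that its readings are independent draws from $\nu$. Then

$$
P=\int \nu\otimes\nu\;d\Pi(\nu). \tag{3}
$$

Call $P$ *rigid* if exactly one $\Pi$ satisfies (3). A rigid $P$ determines the joint distribution of the peptide means, variances and error shapes, with no assumption beyond (3).

**Theorem 4.** *(a) If $P$ arises from (1) with constant $h$, and $Ee^{s\varepsilon}<\infty$ for all real $s$, then $P$ is rigid.*

*(b) If (3) holds and $Y_1-Y_2\sim N(0,2v)$ with $v>0$, then $\Pi$-almost every $\nu$ is normal with variance $v$, and $P$ is rigid. The means need not be bounded.*

*(c) Suppose that $P$ arises from (1), $G$ is nondegenerate, and $F$ has an everywhere positive log-concave density. Then the conditions in (a) are also necessary for rigidity. When they fail, (3) does not even determine the distribution of the means.*

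The proof is in Appendix D. By (a), the independence of signal and error that Kotlarski's lemma assumes is, in this setting, a consequence of the law of the pair. By (c), a normal model with nonconstant variance is never rigid, so Theorem 1(d) needs some restriction on the competing model, such as a common error shape.

Rigidity is unaffected by applying a strictly increasing function to both readings. Parts (a) and (b) therefore cover any heteroscedastic instrument whose readings satisfy their conditions after a variance stabilizing transformation, and the transformation need not be known.

## 3. Estimation and confidence intervals

### 3.1. Maximum likelihood

We observe $N$ independent pairs from (1). Let $\mathcal H$ be a set of continuous, positive, strictly decreasing functions on $[a,b]$ that is compact in the uniform norm. For example, the values may be restricted to a compact subset of $(0,\infty)$ and the difference quotients to a compact subset of $(-\infty,0)$. Let $\mathcal F$ consist of all laws with mean 0, variance 1 and a log-concave density $f$, taken to be upper semicontinuous. This class contains the standardized normal, logistic, Laplace, Gumbel and uniform laws.

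Let $(\hat G,\hat h,\hat F)$ maximize

$$
\prod_{i=1}^N\int \frac1{h(\mu)}\,
f\!\left(\frac{Y_{i1}-\mu}{\sigma(\mu)}\right)
f\!\left(\frac{Y_{i2}-\mu}{\sigma(\mu)}\right)dG(\mu) \tag{4}
$$

over all $G$ on $[a,b]$, $h\in\mathcal H$ and $F\in\mathcal F$.

**Theorem 5.** *A maximizer exists. If the true triple belongs to this parameter set, then, in probability, $\hat G\to G$ and $\hat F\to F$ weakly, and $\hat h\to h$ uniformly on the support of $G$.*

The proof is in Appendix E.

### 3.2. Confidence sets for $\mu$

For a reading $Y$ from a later experiment on the same instrument, define

$$
C(Y)=\Big\{\mu\in[a,b]:\ \hat F^{-1}(\alpha/2)\le \frac{Y-\mu}{\hat\sigma(\mu)}\le \hat F^{-1}(1-\alpha/2)\Big\}.
$$

At the true $\mu$, the middle term equals $\varepsilon\,\sigma(\mu)/\hat\sigma(\mu)$. Since $F$ is continuous, Theorem 5 shows that the coverage probability, given the control data, tends in probability to $1-\alpha$, uniformly over the support of $G$. The distribution of abundances in the later experiment plays no role.

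### 3.3. A closed form for the exponential variance function

The cancellation behind Theorem 2 gives explicit estimators when $h(\mu)=\exp(\theta_1+\theta_2\mu)$. Put $S^2=(Y_1-Y_2)^2/2$.

**Proposition 1.** *Suppose that $G$ is nondegenerate and that $F$ is symmetric, with a bounded density and a finite seventh moment. Then*

$$
\theta_2=\frac{\operatorname{cov}(\bar Y,\log S^2)}{\operatorname{cov}(Y_1,Y_2)},\qquad
\theta_1=\log ES^2-\theta_2\int_0^1\frac{E(\bar YS^{2z})}{E(S^{2z})}\,dz .
$$

*Replacing expectations by sample averages gives a $\sqrt N$-consistent, asymptotically normal estimator of $(\theta_1,\theta_2)$.*

The first formula is the regression of log variance on mean, with the usual correction for attenuation. The proof is in Appendix E.

## 4. Testing the normal assumption

Let $\mathcal P_0$ be the set of laws $P$ for which $F$ is normal, $G$ is supported in $[a,b]$, and $h(\mu)=\exp(\theta_1+\theta_2\mu)$ with $\theta$ in a given compact set. Let $d(P,P')$ be the $L^2$ distance between the characteristic functions, with respect to the standard normal measure on $\mathbb R^2$. Write $P_N$ for the empirical law of the pairs, and reject $\mathcal P_0$ when

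$$
\inf_{P'\in\mathcal P_0}d(P_N,P')>(N\alpha)^{-1/2}.
$$

**Corollary 2.** *This test has level at most $\alpha$ for every $N$. Its power tends to one at every triple of model (1) in which $F$ is not normal.*

Indeed, $Ed^2(P_N,P)\le1/N$, so Markov's inequality gives the level. The set $\mathcal P_0$ is $d$-compact, being a continuous image of a compact parameter set. If $F$ is not normal, then $P\notin\mathcal P_0$ by Theorem 1(d), so the statistic converges in probability to a positive limit.

The alternative may have skewed or heavy-tailed errors and any continuous positive variance function.

## 5. Discussion

Under the conditions of Theorem 1 or Theorem 2, a control experiment with two independent channels determines the whole error distribution over the range of the control sample. A third label is therefore not required in principle, either for estimation without normality or for checking normality.

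Two limitations should be stated. First, apart from Proposition 1, we prove no rates of convergence. The arguments rely on extreme readings or on analytic continuation, and we expect nonparametric rates to be slow. A third label may still be valuable at realistic sample sizes.

Second, we do not classify all unidentified triples. The examples in Theorem 3 have two-point mixing distributions, and we do not claim that their error laws have densities. It remains open whether Theorem 2 holds for independent errors that are both skewed and power-tailed.

## Appendix A: Proof of Theorem 1

Put $A=(\varepsilon_1+\varepsilon_2)/2$ and $B=|\varepsilon_1-\varepsilon_2|$, and let $Q$ be the law of $(\mu,\sigma(\mu))$. For real $\xi$ and purely imaginary $z$,

$$
E\big[e^{i\xi\bar Y}|Y_1-Y_2|^z;\,Y_1\ne Y_2\big]=\int e^{i\xi\mu}\sigma^z c(\sigma\xi,z)\,dQ(\mu,\sigma), \tag{5}
$$

where $c(u,z)=E[e^{iuA}B^z;B>0]$. The function $c$ is bounded and continuous, and $c(0,0)>0$.

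**Lemma 1.** *Two triples with the same $P$ and the same $F$ are equal.*

*Proof.* Let $\Delta=Q-\tilde Q$, and let $\Delta_j$ be the $\sigma$-marginal of $\mu^j\Delta$. Suppose that $\Delta\neq0$. By the Weierstrass theorem, there is a smallest $k$ with $\Delta_k\ne0$. Subtracting the two versions of (5) and expanding the exponential gives

$$
\sum_{j\ge k}\frac{(i\xi)^j}{j!}\int\sigma^zc(\sigma\xi,z)\,d\Delta_j(\sigma)=0 .
$$

Divide by $\xi^k$ and let $\xi\to0$. Then $c(0,z)\int\sigma^z d\Delta_k=0$, so the entire function $\int\sigma^zd\Delta_k$ vanishes for all small imaginary $z$. It therefore vanishes identically, and $\Delta_k=0$, a contradiction. Thus $Q=\tilde Q$. This gives $G=\tilde G$ and, by continuity, $h=\tilde h$. ∎

It remains to identify $F$. For functions $\psi_n\ge0$ with $0<E\psi_n(Y_1)<\infty$, define

$$
H_n(\cdot)=\frac{E[\psi_n(Y_1);\,Y_2\in\cdot\,]}{E\psi_n(Y_1)},\qquad
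dG_n(\mu)=\frac{E[\psi_n(Y_1)\mid\mu]}{E\psi_n(Y_1)}\,dG(\mu).
$$

The law $H_n$ depends only on $P$. By conditional independence, it is the law of $\mu+\sigma(\mu)\varepsilon$ with $\mu\sim G_n$. If $G_n$ converges weakly to a point mass, then $H_n$ converges to a law whose standardization is $F$. It therefore suffices to find one sequence $\psi_n$ for which both $G_n$ and $\tilde G_n$ converge to point masses.

Write $\bar\sigma=\max\sigma$ and $L(s)=Ee^{s\varepsilon}$, and let $K$ bound $|\mu|$. Put $\bar F(x)=\Pr(|\varepsilon|>x)$ and $T(y)=\Pr(|Y_1|>y)$. With $c_1=\frac12\min\sigma$ and $c_2=2\bar\sigma$,

$$
\bar F(y/c_1)\le T(y)\le\bar F(y/c_2)\qquad(y\ge2K). \tag{6}
$$

**Case (a).** By (6), $T$ is positive. If $T(2y)/T(y)$ were bounded away from zero, iteration and (6) would give

$$
\bar F(2x)\ge T(2c_2x)\ge cT(c_1x)\ge c\bar F(x)
$$

for some $c>0$ and all large $x$, contrary to (2). Hence there are $x_n\ge n$ with $T(2x_n)\le n^{-n}T(x_n)$. One of the points $2^{j/n}x_n$, $0\le j<n$, which we call $y_n$, satisfies $T(2^{1/n}y_n)\le T(y_n)/n$. Consequently $T(\lambda y_n)/T(y_n)\to0$ for every $\lambda>1$.

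Take $\psi_n(y)=1\{|y|>y_n\}$. Fix $0<r<r'<1$ and $1<\lambda<r'/r$. For large $y$ and every $\mu$ with $\sigma(\mu)\le r\bar\sigma$,

$$
\Pr(|Y_1|>y\mid\mu)\le\bar F\Big(\frac{y-K}{r\bar\sigma}\Big)\le\bar F\Big(\frac{\lambda y+K}{r'\bar\sigma}\Big)\le\frac{T(\lambda y)}{G\{\sigma>r'\bar\sigma\}} .
$$

It follows that

$$
G_n\{\sigma\le r\bar\sigma\}\le\frac{T(\lambda y_n)}{T(y_n)\,G\{\sigma>r'\bar\sigma\}}\to0 . \tag{7}
$$

This bound holds for every triple that gives $P$. If the variance function has a single maximizer, $G_n$ converges to the point mass there.

**Case (b).** The moment condition is equivalent to $Ee^{-sY_1}<\infty$ for all $s>0$, so it holds for both triples. Take $\psi_n(y)=e^{-ny}$. The weight of $\mu$ is then $e^{-n\mu}L(-n\sigma(\mu))$. Since $L$ is convex and $L\ge L(0)=1$, the second factor is nonincreasing in $\mu$. With $\mu_0$ the smallest support point and $\eta>0$,

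$$
G_n[\mu_0+2\eta,\infty)\le \frac{e^{-n\eta}}{G[\mu_0,\mu_0+\eta]}\to0 .
$$

The same argument applies to $\tilde G_n$.

**Case (c).** Changing signs if necessary, assume that $Y_1$ is unbounded above. Then so are $\varepsilon$ and $\tilde\varepsilon$. By (6), both satisfy the moment condition after $p$ is decreased slightly. The following argument therefore applies to both triples.

The function $\ell=\log L$ is convex and nondecreasing on $[0,\infty)$, with $\ell(0)=0$ and $\ell(s)/s\to\infty$. By Young's inequality it grows at most polynomially. So does its derivative, because $\ell'(s)\le\ell(s+1)$.

Take $\psi_n(y)=e^{ny}$, and let $\mu_*$ be the largest maximizer of $\sigma$. The weight of $\mu$ is proportional to

$$
w_n(\mu)=\exp\{n(\mu-\mu_*)+\ell(n\sigma(\mu))-\ell(n\bar\sigma)\}.
$$

By Hölder continuity, there is a $J$ such that $w_n\ge1/2$ on $|\mu-\mu_*|\le n^{-J}$ for large $n$. Thickness gives $\int w_n\,dG\ge cn^{-J\kappa}/2$.

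Fix $\eta>0$. If $\mu\le\mu_*-\eta$, then $w_n\le e^{-n\eta}$. On the support points with $\mu\ge\mu_*+\eta$ we have $\sigma\le r\bar\sigma$ for some $r<1$, and convexity gives

$$
w_n\le\exp\{2Kn-(1-r)\ell(n\bar\sigma)\}\le e^{-n}
$$

for large $n$. Hence $G_n$ converges to the point mass at $\mu_*$.

**Case (d).** If $h$ is constant, Theorem 4(b), whose proof does not use Theorem 1, shows that $\tilde F$ is normal. Otherwise take $\psi_n$ from case (a). The first triple shows that $H_n$ has a normal limit. By (7), a subsequence of $\tilde G_n$ converges to a law concentrated where $\tilde\sigma$ is maximal. The normal limit is thus the law of a sum of two independent variables, one of which is $(\max\tilde\sigma)\tilde\varepsilon$. Independent summands of a normal variable are normal or constant [Cramér (1936)], so $\tilde F=F$. Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

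Steps 1–4 use only the assumptions stated for dependent errors.

**Step 1: Eliminating the error law.** Define the entire functions $q_j(z)=E[\mu^j\sigma(\mu)^z]$. In (5), symmetry gives

$$
c(u,z)=E[\cos(uA)B^z;B>0]=b_0(z)-\tfrac12u^2b_2(z)+o(u^2),
$$

where $b_j(z)=E[A^jB^z;B>0]$. As $\xi\to0$, the even and odd parts of (5) in $\xi$ are

$$
M_0-\tfrac12\xi^2M_2+o(\xi^2)\qquad\text{and}\qquad i\big(\xi M_1-\tfrac16\xi^3M_3\big)+o(\xi^3),
$$

where

$$
\begin{aligned}
M_0&=q_0(z)b_0(z), & M_2&=q_2(z)b_0(z)+q_0(z+2)b_2(z),\\
M_1&=q_1(z)b_0(z), & M_3&=q_3(z)b_0(z)+3q_1(z+2)b_2(z).
\end{aligned}
$$

Thus $P$ determines the $M_j$ for imaginary $z$, and $M_0\ne0$ near $z=0$. Define the meromorphic functions

$$
R(z)=\frac{q_1(z)}{q_0(z)},\qquad V(z)=\frac{q_3(z)-3R(z+2)q_2(z)}{q_0(z)} .
$$

For small imaginary $z$ we have $R=M_1/M_0$, so $P$ determines $R$ everywhere. For such $z$ we also have $V=\{M_3-3R(z+2)M_2\}/M_0$, so $P$ determines $V$ everywhere.

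Since $\sigma$ is strictly decreasing, $R(z)\to\mu_0$ as $z\to+\infty$. The two models therefore have the same $\mu_0$. Subtract it from the readings, so that from now on $\mu_0=0$.

Put $x=\log\{\sigma(0)/\sigma(\mu)\}\ge0$. Let $\nu$ be the law of $x$, write $\mu=m(x)$, and set $\nu_j=m^j\nu$. Apart from the factor $\sigma(0)^z$, which cancels in $R$ and $V$, the function $q_j$ is the Laplace transform $\int e^{-zx}d\nu_j(x)$.

By regularity, on some interval $[0,\eta]$ the function $m$ is smooth, with $m(0)=0$ and $\tau=m'(0)>0$. On that interval $\nu$ has a density $n(x)=x^{\gamma-1}n_1(x)$, with $n_1$ smooth and $n_1(0)>0$. Hence, as $z\to+\infty$,

$$
q_j(z)/q_0(z)\sim\tau^j\gamma(\gamma+1)\cdots(\gamma+j-1)z^{-j}.
$$

It follows that $zR\to\tau\gamma$ and $z^3(V+2R^3)\to2\tau^3\gamma$. So $\tau$ and $\gamma$ agree in the two models.

Divide $m$ and $\tilde m$ by $\tau$, and multiply $\nu$ and $\tilde\nu$ by constants so that $n_1(0)=\tilde n_1(0)=1$. The two models still share $R$ and $V$. The Laplace transforms of $\Delta_j=\nu_j-\tilde\nu_j$ therefore satisfy

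$$
\hat\Delta_1(z)=R(z)\hat\Delta_0(z),\qquad \hat\Delta_3(z)=3R(z+2)\hat\Delta_2(z)+V(z)\hat\Delta_0(z). \tag{8}
$$

**Step 2: Volterra equations.** Take $\eta$ small enough for both models, and write $C^\infty=C^\infty[0,\eta]$. We first check that convolution with $n$ maps $C^\infty$ onto $x^\gamma C^\infty$.

A change of variables shows that convolution with $x^{\beta-1}$ maps $x^{\beta'}C^\infty$ into $x^{\beta+\beta'}C^\infty$, for $\beta>0$ and $\beta'\ge0$. Choose $\beta>0$ so that $J=\beta+\gamma$ is an integer. If $f\in x^\gamma C^\infty$, then $x^{\beta-1}*f\in x^JC^\infty$ is the $J$-fold integral of a smooth function. Cancelling $x^{\beta-1}$ shows that $f\in x^{\gamma-1}*C^\infty$. In particular, $n=x^{\gamma-1}+x^{\gamma-1}*k$ for a smooth $k$. The Volterra operator $f\mapsto f+k*f$ is invertible on $C^\infty$, which proves the claim.

Let a superscript $\circ$ denote multiplication by $e^{-2x}$. By the claim, there are smooth $r$ and $v$ such that, on $[0,\eta]$,

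$$
n*r=nm,\qquad n*v=nm^3-3r^\circ*(nm^2). \tag{9}
$$

Comparing leading terms gives

$$
r(x)=\gamma+O(x),\qquad v(x)=\gamma(1-\gamma^2)x^2+O(x^3).
$$

Extend $r$ and $v$ by zero beyond $\eta$. Clearing denominators in (8) gives

$$
\nu_0*\Delta_1=\nu_1*\Delta_0,
$$

$$
\nu_0*\nu_0^\circ*\Delta_3=3\nu_0*\nu_1^\circ*\Delta_2+(\nu_0^\circ*\nu_3-3\nu_1^\circ*\nu_2)*\Delta_0 .
$$

Suppose that $\Delta_0,\dots,\Delta_3$ vanish on $[0,x_0)$, where $x_0\ge0$. By (9), both

$$
\nu_0*(\Delta_1-r*\Delta_0)\qquad\text{and}\qquad\nu_0*\nu_0^\circ*(\Delta_3-3r^\circ*\Delta_2-v*\Delta_0)
$$

vanish on $[0,x_0+\eta)$. The convolution theorem of Titchmarsh (1926) states that the smallest support points of nonzero compactly supported measures add under convolution. Since $0$ is in the support of $\nu_0$, we obtain

$$
\Delta_1=r*\Delta_0,\qquad\Delta_3=3r^\circ*\Delta_2+v*\Delta_0\qquad\text{on }[0,x_0+\eta). \tag{10}
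$$

**Step 3: Uniqueness near the lowest abundance.** Take $x_0=0$ in (10). The functions

$$
u=n_1-\tilde n_1,\qquad w=\tilde n_1(m-\tilde m)/x
$$

are smooth and vanish at $0$. Put $\omega=|u|+|w|$. Near $0$, the density of $\Delta_j$ is

$$
x^{\gamma+j-1}\{u+jw+O(x\omega)\}. \tag{11}
$$

Suppose that $(u,w)=(u_p,w_p)x^p+O(x^{p+1})$ for an integer $p\ge1$, and put $\beta=\gamma+p$. The leading terms of (10) give

$$
u_p+w_p=\frac{\gamma u_p}{\beta},\qquad
u_p+3w_p=\frac{3\gamma(u_p+2w_p)}{\beta+2}+\frac{2\gamma(1-\gamma^2)u_p}{\beta(\beta+1)(\beta+2)} .
$$

The first equation says that $w_p=-pu_p/\beta$. Substituting in the second and clearing denominators, we find that the coefficient of $u_p$ is

$$
(\beta-3p)(\beta+1)(\beta+2)-3\gamma(\beta-2p)(\beta+1)-2\gamma(1-\gamma^2)=-2p(p+1)(p+2).
$$

This is nonzero, so $u_p=w_p=0$. By induction, $\omega(x)=O(x^p)$ for every $p$.

Equations (10) and (11) also give

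$$
|u+w|+|u+3w|\le Cx\,\omega(x)+Cx^{-\gamma}\int_0^xt^{\gamma-1}\omega(t)\,dt .
$$

The left side is at least a constant multiple of $\omega(x)$. On a short interval $(0,x_1]$ the first term on the right can therefore be absorbed, leaving

$$
\omega(x)\le C'x^{-\gamma}\int_0^xt^{\gamma-1}\omega(t)\,dt .
$$

The finite number $K_p=\sup_{0<x\le x_1}\omega(x)/x^p$ then satisfies $K_p\le C'K_p/(\gamma+p)$. For large $p$ this forces $K_p=0$. Thus all the $\Delta_j$ vanish near $0$.

**Step 4: Continuation.** Let $[0,x_0)$ be the largest interval on which $\Delta_0,\dots,\Delta_3$ vanish. Then $x_0>0$. Suppose that it is finite.

Set $m$ and $\tilde m$ equal to 1 off the supports of $\nu$ and $\tilde\nu$, respectively. On $[x_0,\infty)$ both functions are bounded and bounded away from zero. The densities $d_j$ of $\Delta_j$ with respect to $\nu+\tilde\n u$ satisfy

$$
d_{j+2}-(m+\tilde m)d_{j+1}+m\tilde m\,d_j=0 .
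$$

Using $j=1$ and then $j=0$ gives $|d_0|+|d_2|\le C(|d_1|+|d_3|)$ on $[x_0,\infty)$.

Let $\|\cdot\|$ denote total variation on $[x_0,x_0+\delta)$, where $\delta<\eta$. Since $r$ and $v$ are bounded, (10) gives

$$
\|\Delta_1\|+\|\Delta_3\|\le C'\delta(\|\Delta_0\|+\|\Delta_2\|)\le CC'\delta(\|\Delta_1\|+\|\Delta_3\|).
$$

For small $\delta$ all four norms vanish, contradicting the choice of $x_0$.

Hence $\nu=\tilde\nu$, and $m=\tilde m$ almost everywhere with respect to $\nu$. Undoing the normalizations shows that $G=\tilde G$ and that $h$ and $\tilde h$ are proportional. They are equal because $E(Y_1-Y_2)^2=2Eh(\mu)$.

**Step 5: The error law.** Now let the errors be independent, with real and even characteristic functions $\phi$ and $\tilde\phi$. The zeros of $q_0$ are isolated, so $M_0=q_0b_0$ determines $b_0$ on the imaginary axis, and hence the law of $B$. Thus $\phi^2=\tilde\phi^2$, and $\phi=\tilde\phi$ near $0$.

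Suppose that they agree on a largest interval $[0,t_0]$, with $0<t_0<\infty$. Put $f(y)=(\phi-\tilde\phi)(t_0e^y)$. Equate the two expressions for the characteristic function of $Y_1$ at $t_0e^s/\sigma(0)$. In the original units this gives, for $0\le s\le\eta$,

$$
\int_0^s(s-y)^{\gamma-1}k(s,y)f(y)\,dy=0,\qquad
k(s,y)=n_1(s-y)\exp\Big\{\frac{it_0e^sm(s-y)}{\sigma(0)}\Big\}.
$$

The kernel $k$ is smooth and nonzero on the diagonal. Convolve with $s^{\beta-1}$, where $\beta>0$ and $J=\beta+\gamma$ is an integer. The result is an equation of the same form, with exponent $J-1$ and kernel

$$
\int_0^1(1-t)^{\beta-1}t^{\gamma-1}k(y+t(s-y),y)\,dt,
$$

which is again smooth and nonzero on the diagonal. Differentiating $J$ times gives $|f(s)|\le C\int_0^s|f(y)|\,dy$. By Gronwall's inequality $f=0$ on $[0,\eta]$, contradicting the choice of $t_0$. Therefore $F=\tilde F$. ∎

## Appendix C: Construction of the counterexamples

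We use the stationary law of a random affine recursion [see Vervaat (1979)]. Define

$$
g(x)=\lambda(x-1)-1,\qquad\tilde g(x)=\rho x+2 .
$$

Let $\Phi$ equal $g$ or the identity with equal probabilities. Independently, let $\tilde\Phi$ equal $\tilde g$ or the identity with equal probabilities. Write $\tilde\Phi(\Phi(x))=Ux+W$. Then $W$ is bounded, and $EU^k=(1+\lambda^k)(1+\rho^k)/4<1$.

For independent copies $(U_n,W_n)$, the series $\sum_{n\ge1}U_1\cdots U_{n-1}W_n$ converges in $L^k$. Its law $\nu$ is invariant under $\tilde\Phi\circ\Phi$. Let $\tilde\nu$ be the law obtained from $\nu$ by applying $\Phi$. Writing $g\nu$ for an image measure, we have

$$
\tilde\nu=\tfrac12(\nu+g\nu),\qquad\nu=\tfrac12(\tilde\nu+\tilde g\tilde\nu). \tag{12}
$$

Taking means in (12) gives two linear equations, whose solution is unique because $EU<1$. It shows that the means of $g\nu,\tilde\nu,\nu,\tilde g\tilde\nu$ are $-1,0,1,2$. By (12), $\nu$ and $\tilde\nu$ are nondegenerate. Let $F$ and $\tilde F$ be their standardizations.

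Equation (12) also shows that these four laws equal

$$
K_\mu=\tilde\nu+\mu(\nu-\tilde\nu),\qquad\mu=-1,0,1,2 .
$$

The product $K_\mu\otimes K_\mu$ is quadratic in $\mu$. Both $G$ and $\tilde G$ have first moment $1/2$ and second moment $1$, so they give the same mixture.

The laws $K_{-1}$ and $K_1$ have shape $F$, and the variance of the first is $\lambda^2$ times that of the second. The laws $K_2$ and $K_0$ have shape $\tilde F$, and the corresponding ratio is $\rho^2$. This gives the stated variance functions.

If $\lambda,\rho<1$, then $g$ and $\tilde g$ both map the interval between their fixed points into itself. Starting the recursion in that interval shows that it carries $\nu$ and $\tilde\nu$. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Rescale so that $h=1$, and let $|\mu|\le K$. Write $L$, $M$ and $L_\nu$ for the moment generating functions of $F$, $G$ and $\nu$. Let $\Pi$ be any solution of (3). Since $Y_1$ has all exponential moments, $L_\nu$ is entire for almost every $\nu$.

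The quotient $U_\nu=L_\nu/L$ is meromorphic and positive on the real axis, and $U_\nu(0)=1$. Away from the zeros of $L$, (3) gives

$$
\int U_\nu(z)U_\nu(z')\,d\Pi=M(z+z'). \tag{13}
$$

Taking $z'=\bar z$, we get

$$
\int|U_\nu(z)|^2d\Pi\le e^{2K|\operatorname{Re}z|}. \tag{14}
$$

By Fubini's theorem, $|U_\nu(z)|^2e^{-(2K+1)|z|}$ is integrable over the plane for almost every $\nu$. A meromorphic function is not square integrable near a pole, so such a $U_\nu$ is entire. The mean value inequality shows that it has exponential type. By Fatou's lemma, (14) now holds for every $z$.

For a measurable set $\mathcal E$ of laws, define

$$
W_{\mathcal E}(z)=\int_{\mathcal E}U_\nu(z)U_\nu(-z)\,d\Pi .
$$

By (14) and the Cauchy–Schwarz inequality, the integral of the absolute value is at most $e^{2K|\operatorname{Re}z|}$. Hence $W_{\mathcal E}$ is entire, has exponential type, and is bounded by 1 on the imaginary axis. On the real axis the integrand is positive, so (13) gives $0\le W_{\mathcal E}\le M(0)=1$.

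The Phragmén–Lindelöf principle, applied in each quadrant, shows that $W_{\mathcal E}$ is bounded. It is therefore the constant $\Pi(\mathcal E)$. Since $\mathcal E$ is arbitrary, $U_\nu(z)U_\nu(-z)=1$ almost surely for each $z$, and then almost surely for all $z$ by continuity.

Thus $U_\nu$ has no zeros. By Hadamard's theorem, $U_\nu(z)=e^{m(\nu)z}$, and $m(\nu)$ is real. So $\nu$ is the translate of $F$ by $m(\nu)$. Taking $z'=0$ in (13) shows that $m(\nu)\sim G$, which determines $\Pi$.

**Part (b).** The theorem of Hardy (1933) states that if $|f(x)|\le Ce^{-x^2/(4v)}$ and $|\int e^{itx}f(x)\,dx|\le Ce^{-vt^2}$, then $f$ is a multiple of $e^{-x^2/(4v)}$. We apply it as in the proof that the normal density is extremal among positive, positive definite functions [see Jaming, Matolcsi and Révész (2009)].

Let $\phi_\nu$ be the characteristic function of $\nu$. The measure $\Pr(\nu\in\mathcal E,\ Y_1-Y_2\in\cdot\,)$ is dominated by $N(0,2v)$. Its Fourier transform is $\int_{\mathcal E}|\phi_\nu(t)|^2d\Pi$, which lies between $0$ and $e^{-vt^2}$. By Hardy's theorem, this transform equals $\Pi(\mathcal E)e^{-vt^2}$.

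Hence $|\phi_\nu(t)|^2=e^{-vt^2}$ for almost every $\nu$. By Cramér's theorem, $\nu$ is normal with variance $v$. The law of its mean is determined by deconvolving the law of $Y_1$.

**Part (c).** Suppose that the conditions in (a) fail. Let $f$ be the error density and $k_\mu$ the conditional density of a reading. We first find disjoint closed intervals $I_1,I_2$ of positive $G$-measure, and $0<c<1$, such that

$$
ck_{\mu_2}\le k_{\mu_1}\qquad\text{for all support points }\mu_1\in I_1,\ \mu_2\in I_2 . \tag{15}
$$

If $h$ is nonconstant, choose the intervals so that the minimum of $\sigma$ on $I_1$ exceeds its maximum on $I_2$. For large $|y|$, the point $(y-\mu_2)/\sigma(\mu_2)$ lies farther from the mode of $f$ than $(y-\mu_1)/\sigma(\mu_1)$, and on the same side. Unimodality then bounds $k_{\mu_2}(y)/k_{\mu_1}(y)$. For bounded $y$, continuity and positivity bound the ratio.

If $h$ is constant, assume by symmetry that $L(s)=\infty$ for some $s>0$. The slopes of the convex function $-\log f$ are then at most $s$, so $f(x-t)\le e^{st}f(x)$ for $t>0$. Any choice with $I_1$ to the left of $I_2$ gives (15).

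By (15), $k_\pm=(k_{\mu_1}\pm ck_{\mu_2})/(1\pm c)$ are probability densities. They satisfy

$$
k_{\mu_1}^{\otimes2}+c^2k_{\mu_2}^{\otimes2}=\tfrac12(1+c)^2k_+^{\otimes2}+\tfrac12(1-c)^2k_-^{\otimes2}.
$$

Average this identity over independent $\mu_j\sim G(\cdot\mid I_j)$, and multiply it by $\pi_0=\min_jG(I_j)$. The left side is then a part of the original mixture. Replacing that part by the right side gives another solution of (3).

The means of $k_\pm$ are $\mu_1\pm c(\mu_2-\mu_1)/(1\pm c)$. The replacement therefore changes the third moment of the peptide means by

$$
-\frac{\pi_0c^2}{1-c^2}\,E(\mu_2-\mu_1)^3 .
$$

This is nonzero because $\mu_2-\mu_1$ has a constant sign. ∎

## Appendix E: Properties of the estimators

**Proof of Theorem 5.** The densities in $\mathcal F$ are uniformly bounded and have uniformly exponential tails [Lovász and Vempala (2007), Section 5]. Log-concavity is preserved under weak limits, so $\mathcal F$ is weakly compact, and weak convergence in $\mathcal F$ implies convergence of moments. If $F_n\to F$ in $\mathcal F$ and $x_n\to x$, then $\limsup f_n(x_n)\le f(x)$ [Dümbgen, Samworth and Schuhmacher (2011), Theorem 2.15].

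The parameter set is therefore compact. Write $p_\zeta(y)$ for the integral in (4), where $\zeta=(G,h,F)$. It is uniformly bounded. By Skorokhod's representation theorem and the reverse Fatou lemma, it is jointly upper semicontinuous in $(\zeta,y)$. This gives the existence of a maximizer and the measurability of suprema over closed balls.

At the true parameter $\zeta_0$, Jensen's inequality gives $E\log p_{\zeta_0}\ge E\log\varphi_2>-\infty$, where $\varphi_2$ is the standard bivariate normal density. Wald's theorem [van der Vaart (1998), Theorem 5.14] states that under these conditions the estimator approaches, in probability, the set of maximizers of $E\log p_\zeta$. This set consists of the parameters that give the true $P$. By Corollary 1, they all have the true $G$ and $F$, and the true $h$ on the support of $G$. ∎

**Proof of Proposition 1.** Write $S^2=h(\mu)Z$, where $Z=(\varepsilon_1-\varepsilon_2)^2/2$ is independent of $\mu$ and has mean 1. Symmetry gives $E(\bar Y\mid\mu,Z)=\mu$. Hence $\operatorname{cov}(\bar Y,\log S^2)=\theta_2\operatorname{var}(\mu)$, while $\operatorname{cov}(Y_1,Y_2)=\operatorname{var}(\mu)$. Similarly,

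$$
\frac{d}{dz}\log E[h(\mu)^z]=\theta_1+\theta_2\frac{E[\mu h(\mu)^z]}{E[h(\mu)^z]}=\theta_1+\theta_2\frac{E(\bar YS^{2z})}{E(S^{2z})} .
$$

Integrating over $[0,1]$ gives the formula for $\theta_1$.

The variable $(1+|\bar Y|)(1+S^2)(1+|\log S^2|)$ is square integrable under the assumptions. It bounds $S^{2z}$, $\bar YS^{2z}$ and their derivatives in $z\in[0,1]$. Classes that are Lipschitz in a bounded parameter, with a square integrable envelope and Lipschitz constant, are Donsker [van der Vaart (1998), Example 19.7]. The denominators in the two formulas are bounded away from zero, so the functional delta method completes the proof. ∎

## References

Carroll, R. J. and Wang, Y. (2008). Nonparametric variance estimation in the analysis of microarray data: A measurement error approach. *Biometrika* **95** 437–449.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32** 189–218.

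Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* **41** 405–414.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50** 303–323.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* **8** 227–231.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76** 195–216.

Jaming, P., Matolcsi, M. and Révész, S. G. (2009). On the extremal rays of the cone of positive, positive definite functions. *J. Fourier Anal. Appl.* **15** 561–582.

Jochmans, K., Henry, M. and Salanié, B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory* **33** 610–635.

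Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20** 69–76.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65** 139–165.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

Luo, Y. (2026). A tail-geometric approach to Kotlarski's lemma with order statistics. arXiv:2611.23642.

Mandel, M., Askenazi, M., Zhang, Y. and Marto, J. A. (2013). Variance function estimation in quantitative mass spectrometry with application to iTRAQ labeling. *Ann. Appl. Stat.* **7** 1–24.

Nandy, S., Ling, W. and Ignatiadis, N. (2026). How does limma-trend work? An empirical partially Bayes perspective. arXiv:2605.21304.

Raab, G. M. (1981). Estimation of a variance function, with application to immunoassay. *Appl. Statist.* **30** 32–40.

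Ritchie, A., Vandermeulen, R. A. and Scott, C. (2020). Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459.

Sarkar, A., Mallick, B. K., Staudenmayer, J., Pati, D. and Carroll, R. J. (2014a). Bayesian semiparametric density deconvolution in the presence of conditionally heteroscedastic measurement errors. *J. Comput. Graph. Statist.* **23** 1101–1125.

Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2014b). Bayesian semiparametric multivariate density deconvolution. arXiv:1404.6462.

Staudenmayer, J., Ruppert, D. and Buonaccorsi, J. P. (2008). Density estimation in the presence of heteroscedastic measurement error. *J. Amer. Statist. Assoc.* **103** 726–736.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proc. London Math. Soc.* (2) **25** 283–302.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

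Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* **47** 2704–2733.

Vervaat, W. (1979). On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Adv. in Appl. Probab.* **11** 750–783.

Wang, Y., Ma, Y. and Carroll, R. J. (2009). Variance estimation in the analysis of microarray data. *J. R. Stat. Soc. Ser. B* **71** 425–445.
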